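# Reachability of Consensus with Few Neighbors and Few Letters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of $m$ stochastic $n\times n$ matrices can be switched so as to reach consensus if and only if an associated automaton, which may have exponentially many letters, is synchronizing. We study how far this automaton can be reduced. For every fixed $m\ge2$, the worst-case number of its letters needed for synchronization is $\log_2 n-\log_2\log_2 n+O(1)$. The same formula gives the worst-case number of positive entries per row that must be kept for consensus to remain reachable. Keeping short products costs much more. We construct two stochastic matrices with a positive-column product of length at most $n$, for which keeping only $k$ letters, or $k$ entries per row, forces length $\Omega(n^2/(k\log^4 n))$.

## I. Introduction

In a consensus system, $n$ agents seek a common value by repeatedly averaging the values of their neighbors. When a scheduler chooses among several communication patterns, the system reads
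$$x(t+1)=A_{\sigma(t)}x(t),$$
where $M=\{A_1,\dots,A_m\}$ is a set of stochastic matrices. Chevalier, Hendrickx and Jungers [1] proved that some schedule $\sigma$ yields consensus from every initial condition exactly when $M$ is *column-primitive*, that is, when some product of its matrices has a positive column.

Their length bound and their algorithm both rest on one lemma. Let $M'$ consist of the binary stochastic matrices obtained from the $A_i$ by selecting one positive entry in each row. Then $M'$ is column-primitive if and only if $M$ is, and their shortest positive-column products have the same length. The set $M'$ is a semi-automaton, so automata theory applies to it. As is noted in [1], it can be large: it has up to $n^n$ elements. We ask how far the lemma can be improved.

**Problem 1.** Given a column-primitive set $M$, how many matrices of $M'$ are needed to form a positive-column product? How many positive entries per row of the $A_i$ are needed?

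**Problem 2.** If only $k$ matrices of $M'$, or $k$ entries per row, are kept, how much longer can the shortest positive-column product become?

### A. Synchronizing Automata

The construction of $M'$ was inspired by one in [2]. It appears under the name *Split* in [3], and it is used for primitive sets in [4], [5]. The best known general bounds on the length of synchronizing words are cubic, and the Černý conjecture predicts $(n-1)^2$; see [6]. By keeping only the letters of a shortest word, one sees that $O(n^3)$ matrices of $M'$ suffice. We are not aware of earlier worst-case estimates for Problems 1 and 2 beyond such observations.

The closest results concern road colorings. For one primitive matrix, Trahtman's theorem [7] gives a synchronizing subset of $M'$ whose size is at most the largest number of positive entries in a row. Extensions of this theorem are studied in [9], [10]. A road coloring uses every edge, and may therefore need $n$ letters. Here edges may be discarded, and the question is how many are indispensable.

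### B. Interpretation for Consensus Systems

The positive entries of a row are the neighbors to which an agent listens during one step. A matrix of $M'$ is a protocol in which every agent copies the value of a single neighbor. The two problems thus ask how many simultaneous receptions, or how many copying protocols, a network must support.

For matrices with positive diagonals, two entries per row suffice, with no loss in length. Indeed, the set of agents influenced by the agent of the positive column only grows with time. Each agent can keep its diagonal entries and the one link through which it joins this set. Our lower bounds show that neither conclusion survives without positive diagonals.

### C. Outline

Section II collects definitions and known tools. For $n,m\ge2$, let
$$\kappa=\kappa(n,m)=\max\Big\{k\in\mathbb N:\ \Big\lceil \frac{k}{m-1}\Big\rceil 2^k\le n\Big\}.$$
For fixed $m$, we have $\kappa=\log_2n-\log_2\log_2n+O(1)$. Sections III to V contain

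- column-primitive sets that need $\kappa$ entries in some row, and at least $\kappa$ letters (Theorem 2),
- a proof that $\kappa+4$ entries per row, and $\kappa+3m+2$ letters, suffice for every column-primitive set (Theorem 3),
- for $n\ge64$, a pair of matrices for which keeping $k$ entries per row, or $k$ letters, raises the length from at most $n$ to $\Omega(n^2/(k\log^4n))$ (Theorem 4).

## II. Classical Results on Automata

Only zero patterns matter. We therefore work in $\mathcal R_n$, the set of nonnegative $n\times n$ matrices without zero rows, where $n\ge2$. Normalizing the rows makes such a matrix stochastic.

Rows and columns are indexed by a set $S$ of *states*. An *edge* of $M$ is a triple $(p,i,q)$ with $(A_i)_{pq}>0$; it has tail $p$, label $i$ and head $q$. For a word $w=w_1\dots w_l$, put $A_w=A_{w_1}\cdots A_{w_l}$. The matrix $A_w$ has a positive column if and only if there are paths labeled $w$ from all states to one common state. We then call $w$ *positive-column*. The *core* of $M$ is the set of states that can be reached from every state. No edge leaves the core, and a column-primitive set has a nonempty core.

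A binary stochastic matrix is a map from $S$ to $S$, called a *letter* and written on the right. A *semi-automaton* is a set of letters. The *rank* of a word $w$ in these letters is $|Sw|$. Words of rank one, and semi-automata that have one, are *synchronizing*. A *congruence* is an equivalence relation on $S$ that is preserved by all letters.

We write $A\succeq B$ if $B$ vanishes wherever $A$ does. The *associated semi-automaton* $M'$ consists of the letters $B$ such that $A_i\succeq B$ for some $i$.

**Theorem 1** (Chevalier, Hendrickx, Jungers [1, Lemma 1]). *A word $w_1\dots w_l$ is positive-column for $M\subset\mathcal R_n$ if and only if there are letters $B_j\preceq A_{w_j}$ such that $B_1\cdots B_l$ is synchronizing.*

**Definition 1** (Thinning). A *thinning* of $M$ is a family $\tilde A_1,\dots,\tilde A_m\in\mathcal R_n$ with $A_i\succeq\tilde A_i$ for all $i$. Its *degree* is the largest number of positive entries in a row of one of its matrices.

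For a column-primitive set $M$, let $d(M)$ be the smallest degree of a column-primitive thinning. Let $s(M)$ be the smallest size of a synchronizing subset of $M'$. We denote by $d(n,m)$ and $s(n,m)$ their maxima over column-primitive sets of at most $m$ matrices in $\mathcal R_n$.

Suppose that $k$ letters of $M'$ admit a synchronizing word of length $l$. Assign each letter to a matrix that dominates it, and keep its edges in that matrix. In a matrix that receives no letter, keep one entry per row. This gives a thinning of degree at most $k$ with a positive-column word of length $l$. Hence $d(M)\le s(M)$, and it suffices to prove our lower bounds for thinnings.

The next lemma comes from work on road colorings [7], [8].

**Lemma 1** (Stability). *Consider a semi-automaton with nonempty core, and let $r$ be the smallest rank of a word. Write $p\approx q$ if $pw=qw$ for all words $w$ of rank $r$. Then*

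1. *$\approx$ is a congruence;*
2. *the image of every word of rank $r$ lies in the core;*
3. *if two letters $a,b$ agree outside one state $u$ of the core, then $ua\approx ub$.*

*Proof.* A word with a factor of rank $r$ has rank $r$, which gives 1. It also follows that $xw'$ maps $Sw$ bijectively onto $Sw'$, for every word $x$ and all words $w,w'$ of rank $r$.

By treating the states one at a time, we find a word $x$ that sends all of $S$ into the core. Then $Sw=Swxw$ lies in the core, which gives 2.

For 3, extend a word of rank $r$ so that its image $I$ contains $u$. For every $w$ of rank $r$, the words $aw$ and $bw$ are bijections from $I$ onto $Sw$. They agree outside $u$, so they agree at $u$. ∎

We also need a road coloring statement for several matrices, with one spare color for each. It is essentially a case of Morrison's result on weakly almost bunchy graphs [10, Section 4]. We include the proof in our notation; the induction is that of [8].

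**Lemma 2** (Spare colors). *If $M$ is column-primitive and each row of $A_i$ has at most $d_i$ positive entries, then $s(M)\le\sum_i(d_i+1)$.*

*Proof.* For each $i$ and $p$, write all heads of the edges $(p,i,q)$ in a list $\Lambda_i(p)$, repeating some of them to reach length $d_i+1$. Every list then has a repeated entry. An ordering of all the lists, called a *coloring*, defines $d_i+1$ letters for each $i$. Every coloring has the same core as $M$.

We prove by induction on the number of states that some coloring is synchronizing. If all lists at core states are constant, any coloring works: send all states into the core, and then follow a positive-column word.

Otherwise, some list $\Lambda_i(u)$ at a core state is not constant. Put two different entries first in this list, and two equal entries first in every other list $\Lambda_i(p)$. By Lemma 1, the congruence $\approx$ of this coloring identifies two distinct states. Its classes inherit lists with repeated entries. Since paths project to paths, these lists describe a column-primitive set. By induction, they can be reordered into a synchronizing coloring.

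Apply to the lists of each state the reorderings chosen for its class. Then $\approx$ is still a congruence, and some word sends $S$ into one class. A pair of equivalent states has the same set of successor pairs as before, and these are again equivalent pairs. Every such pair can therefore still be merged. Merging pairs one after another gives a synchronizing word. ∎

## III. Sets that Need Many Neighbors

In our first construction, one row has $\kappa$ positive entries, and each of them is the only one to violate a certain parity invariant. The levels below form a counter that lets a few matrices imitate many. This is a standard device; see, for example, [11].

**Theorem 2.** *For all $n,m\ge2$, we have $s(n,m)\ge d(n,m)\ge\kappa$.*

*Proof.* Let $h=\lceil\kappa/(m-1)\rceil$. Let $b_1,\dots,b_\kappa$ be the standard basis of $\mathbb F_2^\kappa$, and put $b_t=0$ for $t>\kappa$. The states are the pairs $(x,j)$ with $x\in\mathbb F_2^\kappa$ and *level* $j\in\{1,\dots,h\}$. The edges are
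$$A_i:\ (x,j)\to\big(x+b_{(j-1)(m-1)+i},\,1\big)\qquad(i<m),$$
$$A_m:\ (x,j)\to\big(x,\min(j+1,h)\big)\qquad\text{if }(x,j)\ne(0,h),$$
$$A_m:\ (0,h)\to(b_t,h)\qquad(t=1,\dots,\kappa).$$
This uses $h2^\kappa\le n$ states. All matrices send any remaining states to $(0,1)$.

*The set is column-primitive.* Let $C_t\preceq A_m$ be the letter that sends $(0,h)$ to $(b_t,h)$. For $j\le h$ and $i<m$, the product $C_1^{j-1}A_i$ translates level 1 by $b_{(j-1)(m-1)+i}$. Thus every translation of level 1 is realized by a word of $M'$.

The product $C_t^hA_1$, followed by a suitable translation, sends $(0,1)$ to $(b_t,1)$ and fixes the rest of level 1. By conjugating with a translation, we can move any one state $(x,1)$ to $(x+b_t,1)$ while fixing the rest of that level. Now apply $A_1$ to bring all states to level 1. Go through the nonzero vectors $x$ by decreasing Hamming weight, and move each to a vector $x+b_t$ with $x_t=1$. All states end at $(0,1)$.

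*All $\kappa$ edges are needed.* Suppose that a thinning omits the edge from $(0,h)$ to $(b_t,h)$ in $A_m$. Along every remaining edge between states $(x,j)$, the new level and the change in $x_t$ depend only on the old level and the label. Two paths with the same label, starting at $(0,1)$ and $(b_t,1)$, therefore stay on a common level and always differ in coordinate $t$. They never meet, so the thinning is not column-primitive. ∎

**Example 1.** For $n=4$ and $m=3$, there is one level, with states $00,10,01,11$. The matrices $A_1$ and $A_2$ flip the first and the second bit, and
$$A_3=\begin{pmatrix}0&\frac12&\frac12&0\\0&1&0&0\\0&0&1&0\\0&0&0&1\end{pmatrix}.$$
Consensus is reachable, but it becomes unreachable if agent $00$ ignores either of its two neighbors in $A_3$.

## IV. From Column-Primitivity to Permutation Groups

We now show that Theorem 2 is optimal up to an additive constant for $d$, and up to $O(m)$ for $s$. We start from one letter per matrix, describe the obstructions to its synchronization, and count the edges needed to remove them. Throughout this section, $M\subset\mathcal R_n$ is column-primitive.

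Fix a core state. For every other state, select the first edge of a shortest path to it. Complete this selection to letters $a_i\preceq A_i$, one for each $i$. The semi-automaton $B=\{a_1,\dots,a_m\}$ has a nonempty core. Words over $\{1,\dots,m\}$ act on $S$ through these letters. Let $r$ be their smallest rank.

We may assume that $r<n$. Otherwise all $a_i$ are permutations, so $B$ is strongly connected and $M$ has an edge $(u,i,v)$ outside $B$. Redefine $ua_i=v$. Every state can still reach $u$, and $a_i$ is no longer a permutation.

By taking a power of a word of rank $r$, we obtain a word $e$ of rank $r$ that fixes its image $Z=Se$ pointwise. For every word $x$, the word $xe$ permutes $Z$. These permutations form a group $H$, a classical object in the theory of codes [12]. It is transitive because $Z$ lies in the core of $B$.

**Definition 2** (Broken block system). A *block system* is an $H$-invariant equivalence relation $\beta$ on $Z$. It is *proper* if it has at least two classes. Define a congruence $\hat\beta$ of $B$ by
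$$p\mathrel{\hat\beta}q\iff (pxe)\mathrel\beta(qxe)\ \text{ for every word }x.$$
An edge $(u,i,v)$ *breaks* $\beta$ if $v$ and $ua_i$ are not $\hat\beta$-equivalent.

**Lemma 3.** *Let $N$ be a thinning of $M$ that contains the edges of $B$. Then $N$ is column-primitive if and only if every proper block system is broken by an edge of $N$ whose tail is in the core of $N$.*

*Proof. If:* Let $\approx$ be the congruence given by Lemma 1 for $N'$. Since $B\subset N'$, its restriction $\beta$ to $Z$ is a block system. Let $(u,i,v)$ be an edge of $N$ with $u$ in the core. Both $a_i$ and the letter obtained from it by redirecting $u$ to $v$ belong to $N'$. Hence $v\approx ua_i$, and the edge does not break $\beta$. It follows that $\beta$ has a single class. If $w$ has minimum rank in $N'$, then $ew$ is synchronizing.

*Only if:* Suppose that no such edge breaks $\beta$. Paths of $N$ that start in $Z$ stay in the core. By induction on the length, every path labeled $x$ from $z\in Z$ ends at a state that is $\hat\beta$-equivalent to $zx$. If $x$ is positive-column, this gives $(zxe)\mathrel\beta(z'xe)$ for all $z,z'\in Z$. As $xe$ permutes $Z$, the system $\beta$ is not proper. ∎

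**Example 1 (continued).** Let $a_3$ send $00$ to $10$. Then $r=2$, and we can take $e=3232$, with $Z=\{10,11\}$. The only proper block system is equality. It is broken by the edge $(00,3,01)$.

By Lemma 3 applied to $M$, the edges with tails in the core of $M$ break all proper block systems. Choose an inclusion-minimal set $\{f_1,\dots,f_k\}$ of such edges with this property.

For each $j$, some proper block system is broken by no $f_l$ with $l\ne j$. This remains true for coarser systems, so we can take it to be a *maximal* proper block system $\beta_j$. The edge $f_j=(u,i,v)$ breaks $\beta_j$ and no other $\beta_l$. Some pair $(vxe,ua_ixe)$ therefore witnesses
$$\bigcap_{l\ne j}\beta_l\not\subseteq\beta_j .$$

Let $c(J)$ be the number of classes of $\bigcap_{j\in J}\beta_j$, with $c(\emptyset)=1$. The classes of a block system have equal sizes, by transitivity. Consequently,
$$c(J\cup\{j\})/c(J)\ \text{ is an integer at least }2\quad\text{for all }j\notin J.\tag{1}$$
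In particular, $2^k\le r<n$. To obtain the term $\log_2\log_2n$, write $k=k_2+k_3$, where $k_2$ counts the $\beta_j$ with two classes and $k_3$ counts the others. The next two lemmas bound these numbers. The first is an analogue of Schreier's bound on the number of generators of a subgroup.

**Lemma 4.** $k_2\le mn/r$.

*Proof.* Label the classes of each two-class system by $0$ and $1$. This defines a map $\chi:Z\to\mathbb F_2^{k_2}$, which is onto by (1). An element of $H$ either fixes or exchanges the two classes of each system. For every word $x$, there is thus a vector $\tau(x)$ such that
$$\chi(zxe)=\chi(z)+\tau(x)\qquad\text{for all }z\in Z.$$
The map $\tau$ vanishes on the empty word, and it is onto by transitivity. The increments $\tau(xi)-\tau(x)$, for all words $x$ and labels $i$, therefore span $\mathbb F_2^{k_2}$.

For $p\in S$, put $\theta(p)=\big(\chi(pa_ie)-\chi(pe)\big)_{i=1}^m$. On each of the $r$ states of $Zx$, this tuple equals $\big(\tau(xi)-\tau(x)\big)_{i=1}^m$. Hence at most $n/r$ different tuples arise from words $x$, and there are at most $mn/r$ different increments. ∎

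**Lemma 5.** $k_3\le3r/2^k$.

*Proof.* Assume $k_3>0$. Let $J$ index the systems $\beta_j$ with $n_j\ge3$ classes, and let $T_j$ be the kernel of the action of $H$ on these classes. Put $T=\bigcap_{j\in J}T_j$. Choose an inclusion-minimal $J_0\subset J$ with $\bigcap_{j\in J_0}T_j=T$.

Add the indices of $J$ one at a time, starting with those of $J_0$. Let $q_j\ge2$ be the factor by which $c$ grows when $j$ is added.

*Claim: $q_j=n_j$ for $j\in J_0$.* The normal subgroup $K=\bigcap_{l\in J_0\setminus\{j\}}T_l$, understood as $H$ if $J_0=\{j\}$, is not contained in $T_j$. Its orbits on the classes of $\beta_j$ thus define a strictly coarser block system. By maximality of $\beta_j$, there is only one orbit. Moreover, $K$ preserves every class of the intersection of the systems added before $\beta_j$. Each of these classes therefore meets all $n_j$ classes of $\beta_j$, which proves the claim.

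The group $H/T$ acts transitively on $c(J)=\prod_{j\in J}q_j$ classes. It also embeds in the product of the symmetric groups of degrees $q_j$, $j\in J_0$. Hence $\prod_{j\in J}q_j$ divides $\prod_{j\in J_0}q_j!$. The exponent of $2$ in $q!$ is at most $q-1$, so at most $\sum_{j\in J_0}(q_j-1)$ indices have $q_j=2$. With $J_1=\{j\in J:q_j\ge3\}\supset J_0$, we obtain
$$k_3\le\sum_{j\in J_1}q_j .$$

Put $t=|J_1|$ and $X=\prod_{j\in J_1}(q_j/2)=c(J)/2^{k_3}$. By (1), $c(J)2^{k_2}\le r$, so $X\le r/2^k$. Each factor of $X$ is at least $3/2$, which gives $q_j\le2X(2/3)^{t-1}$ for $j\in J_1$. Since $t(2/3)^{t-1}\le4/3$ for all integers $t\ge1$, we conclude that $k_3\le 8X/3$. ∎

**Theorem 3.** *For all $n,m\ge2$,*
$$d(n,m)\le\min\{\kappa+4,\ \lceil\log_2n\rceil\}\qquad\text{and}\qquad s(n,m)\le\kappa+3m+2 .$$

*Proof.* Put $\nu=n/2^k\ge1$. Lemmas 4 and 5 give $k\le(m+3)\nu\le5(m-1)\nu$, and so $\lceil k/(m-1)\rceil\le8\nu$. If $k\ge3$, this implies $\lceil(k-3)/(m-1)\rceil2^{k-3}\le n$. In all cases, $k\le\kappa+3$.

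*Degree.* Take a tree of edges of $M$, directed away from a root $z\in Z$, that spans the core of $M$. Let $P_j$ be the tree path from $z$ to the tail of $f_j$, followed by $f_j$. Let $N$ consist of the edges of $B$ and of $P_1,\dots,P_k$. Every state reaches $z$ in $B$, so the tails of the $f_j$ are in the core of $N$. By Lemma 3, $N$ is column-primitive.

Each $P_j$ leaves each state at most once, so $N$ has degree at most $k+1\le\kappa+4$. Since $2^k<n$, we also have $k+1\le\lceil\log_2n\rceil$.

*Letters.* If $k=0$, then $B$ is synchronizing and $s(M)\le m$. Otherwise, regard the heads of the $f_j$ as $k$ new vertices. The paths $P_j$ then form a rooted tree with $k$ leaves. The sum of $(\text{outdegree}-1)$ over its internal vertices is $k-1$.

Let $t_i$ be the largest number of edges labeled $i$ that leave one vertex of this tree. The preceding identity gives $\sum_i\max(t_i-1,0)\le k-1$, and hence $\sum_it_i\le m+k-1$. Each row of the $i$th matrix of $N$ has at most $t_i+1$ positive entries. By Lemma 2,
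$$s(M)\le s(N)\le\sum_i(t_i+2)\le3m+k-1\le\kappa+3m+2.\qquad∎$$

Theorems 2 and 3 give the exact value $d(2^j,m)=j$ for $m>j\ge1$. The assumption $m\ge2$ matters, because a system without switching can be made asymptotically sparser.

**Proposition 1.** *Let $\eta$ be the largest integer such that the product of the first $\eta$ primes is at most $n$. Then $\eta\le d(n,1)\le s(n,1)\le\eta+2$. Both quantities are thus asymptotic to $\ln n/\ln\ln n$.*

*Proof.* For $m=1$, the group $H$ is cyclic of order $r$. Its maximal block systems correspond to the prime divisors of $r$, so $k\le\eta$. The count of letters above applies unchanged and gives $s(M)\le k+2$.

Conversely, let $D=p_1\cdots p_\eta$ be the product of the first $\eta$ primes. On $\{0,\dots,n-1\}$, take the edges $j\to j-1$ for $j\ge1$, and $0\to D/p_t-1$ for $t\le\eta$. All states reach $0$, and the cycle lengths $D/p_t$ have greatest common divisor one. The matrix is therefore column-primitive. If a thinning omits the $t$th edge from $0$, all its cycle lengths are divisible by $p_t$, and it is not column-primitive. ∎

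## V. Shortest Positive-Column Word: The Cost of Thinning

Theorem 1 preserves lengths, whereas Theorem 3 says nothing about them. We show that a large loss is unavoidable, even when far more than $\log_2n$ letters are allowed. A *leader* is a state all of whose edges are loops. It represents an agent that never changes its value.

**Theorem 4.** *There is a constant $c>0$ with the following property. For every $n\ge64$, there is a pair $M$ of stochastic $n\times n$ matrices, with a leader, such that*

1. *$M$ has a positive-column word of length at most $n$;*
2. *for every $k\ge1$, every positive-column word of a thinning of degree at most $k$ has length at least*
$$\frac{c\,n^2}{k\log^4n}.$$

*The same lower bound holds for every synchronizing word of $M'$ that uses at most $k$ different letters.*

In the construction, paths travel around a long cycle. At the start of each lap, a path must guess the next few labels, and it needs a correct guess to leave for the leader. A thinning removes most of the guesses. To reuse the remaining ones often, a word must often violate a linear recurrence. A sparse set of parity checks along the cycle detects these violations.

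Put
$$\lambda=\lfloor\log_2n\rfloor-4\ge2,\qquad P=2^\lambda-1,\qquad L=P+\lambda,\qquad\mu=4\lambda^2 .$$
We use the existence of maximal-length linear shift registers [13]: there is a linear form $\varphi$ on $\mathbb F_2^\lambda$ such that
$$\Phi(x_0,\dots,x_{\lambda-1})=\big(x_1,\dots,x_{\lambda-1},\varphi(x_0,\dots,x_{\lambda-1})\big)$$
permutes the $P$ nonzero vectors in a single cycle.

In this section the two labels are $0$ and $1$, and words are indexed from $0$. The *window* of $w$ at time $t$ is $W_t=(w_t,\dots,w_{t+\lambda-1})$. There is an *error* at time $t$ if $w_{t+\lambda}\ne\varphi(W_t)$, or equivalently if $W_{t+1}\ne\Phi(W_t)$.

The next lemma places the checks. It uses a union bound over large difference sets, of the kind familiar from random Cayley graphs; see, for example, [14].

**Lemma 6.** *There is a set $R\subset\{\lambda,\dots,P-1\}$ with the following two properties.*

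1. *With $R_x=R\cap[x-\lambda,x-1]$, we have $\sum_{x=\lambda}^{L-1}2^{|R_x|}\le6L$.*
2. *Let $X$ and $Y$ be subsets of one interval of $P$ consecutive integers, with $|X|=2\mu^2$, $|Y|=\mu$ and $\min Y\ge\max X+\lambda$. Then $y-x\in R$ for some $x\in X$ and $y\in Y$.*

*Proof.* We first show that such a set $X$ has a subset $X_1$ of size $\mu$ with $|Y-X_1|\ge\mu^2/2$. Suppose that fewer than $\mu$ elements have been chosen, and let $D$ be the union of their sets $Y-x$. Then
$$\sum_{x\in X}|(Y-x)\cap D|\le|Y|\,|D|<\mu^3 .$$
Some $x\in X$ thus satisfies $|(Y-x)\cap D|<\mu/2$. This element has not yet been chosen, and it contributes more than $\mu/2$ new differences. After $\mu$ such choices, we have $X_1$.

Now include each element of $\{\lambda,\dots,P-1\}$ in $R$ independently with probability $1/\lambda$. The expectation of $2^{|R_x|}$ is at most $(1+1/\lambda)^\lambda<3$. By Markov's inequality, property 1 fails with probability less than $1/2$.

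Up to a common translation, there are at most $P^{2\mu}<2^{2\lambda\mu}$ pairs $(X_1,Y)$ as above. Each set $Y-X_1$ lies in $\{\lambda,\dots,P-1\}$, and misses $R$ with probability at most $\exp(-\mu^2/(2\lambda))=\exp(-2\lambda\mu)$. Property 2 therefore fails with probability at most $2^{2\lambda\mu}\exp(-2\lambda\mu)<1/2$. ∎

*Proof of Theorem 4.* Fix $R$ as in Lemma 6. Besides the leader, we use the following states, each of which has a *position* in $\{0,\dots,L-1\}$:

- a *hub*, at position $0$;
- the strings in $\{0,1\}^{\lambda-x}$, at each position $1\le x<\lambda$;
- the vectors in $\mathbb F_2^{R_x}$, at each position $\lambda\le x<L$;
- one *failure state* at each position $1\le x<L$.

Since $R_\lambda=\emptyset$, there is a single vector at position $\lambda$, which we identify with the empty string. The hub and the nonempty strings account for $P$ states. The total is thus at most $P+7L\le15P<n$. Both matrices send the remaining states to the leader.

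Every edge from a state with a position advances the position by one, as follows.

- From the hub, label $b$ leads to every string $g\in\{0,1\}^{\lambda-1}$ with $bg\ne0$. The edges leaving the hub thus correspond bijectively to the nonzero windows.
- From a nonempty string, label $b$ deletes the first symbol if that symbol is $b$. Otherwise it leads to failure.
- Let $v_0,v_1,\dots$ be the labels read since the hub. For $j\in R_x$, coordinate $j$ of the state stores the part of the sum $\varphi(v_j,\dots,v_{j+\lambda-1})+v_{j+\lambda}$ that involves $v_0,\dots,v_{x-1}$. By linearity, it can be updated from the label $v_x$ alone. This step opens a new coordinate if $x\in R$. If $x-\lambda\in R$, it completes and discards that coordinate, and leads to failure if the completed sum is nonzero.
- A failure state leads to the next failure state.
- At position $L$ no coordinate is open. A path that arrives there without failure enters the leader, and a path that has failed returns to the hub.

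Give equal weights to the edges in each row. A path labeled $w$ that is at the hub at time $t$ can enter the leader at time $t+L$ exactly when two conditions hold: the hub edge corresponding to $W_t$ is present, and $w$ has no error at any time in $t+R$.

*A short word.* Let $w$ have length $2L\le n$, no error, and a nonzero first window. All its windows are nonzero. From every state, a path labeled $w$ reaches the hub or the leader in fewer than $L$ steps. From the hub, it can reach the leader in $L$ more steps. Hence $w$ is positive-column.

*The lower bound.* Consider a thinning of degree at most $k$. It retains at most $2k$ hub edges. Let $w$ be a positive-column word of length $l$ for this thinning. The positive column must be that of the leader. Call a time $t\in\{0,\dots,l-L\}$ *good* if it satisfies the two conditions above in the thinning.

Consider paths labeled $w$ to the leader from the hub and from the $L-1$ failure states. Each of them visits the hub, and its last visit occurs at a good time. For the path that starts at position $x$, this time is congruent to $-x$ modulo $L$. There are therefore at least $L$ good times.

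*Claim: among $P$ consecutive integers, fewer than $3\mu^2$ good times have the same window.* Suppose that $t_1<\dots<t_h$ are such times, with $h=3\mu^2$. Their common window is nonzero, and $0<t_{i+1}-t_i<P$. Since nonzero windows have period $P$ under $\Phi$, there is an error at some time $y_i$ with $t_i\le y_i<t_{i+1}$. Put
$$X=\{t_1,\dots,t_{2\mu^2}\},\qquad Y=\{y_{h-\mu},\dots,y_{h-1}\}.$$
We have $\min Y-\max X\ge\mu^2-\mu\ge\lambda$. By Lemma 6, there is an error in $t+R$ for some $t\in X$. This contradicts the fact that $t$ is good, and proves the claim.

The range $\{0,\dots,l-L\}$ is covered by $\lceil(l-L+1)/P\rceil\le l/P$ intervals of $P$ integers. Each contains at most $2k\cdot3\mu^2=96k\lambda^4$ good times. Hence
$$l\ge\frac{LP}{96\,k\lambda^4}.$$
As $L>P>n/64$ and $\lambda\le\log_2n$, this proves 2. The statement on letters follows from the observation after Definition 1. ∎

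The bound is nearly optimal at both ends of the range of $k$.

- *Few letters.* If $k$ is polylogarithmic in $n$, the length is at least $n^2$ divided by a polylogarithmic factor. On the other hand, every column-primitive set with a leader has a positive-column word of length at most $(n-1)^2$: in its associated semi-automaton, send the states to the leader one at a time. By Theorem 1, the Černý conjecture would give the same bound without a leader.
- *Linear length.* Keeping the length $O(n)$ in Theorem 4 requires $k=\Omega(n/\log^4n)$. On the other hand, by Theorem 1, a positive-column word of length at most $n$ can always be reproduced with at most $n$ letters.

## VI. Concluding Remarks

The associated semi-automaton retains two properties of a set of stochastic matrices: the reachability of consensus, and the length of the shortest positive-column product. For a fixed number $m\ge2$ of matrices, the first property requires $\log_2n-\log_2\log_2n+O(1)$ letters in the worst case. The second can require $\Omega(n/\log^4n)$ letters, even for two matrices and even if a constant-factor loss is allowed.

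Some gaps remain. We have not determined the best coefficient of $m$ in the bound on $s(n,m)$. We do not know whether the logarithmic factor in Theorem 4 can be removed, or whether sets with a word of linear length can lose more than our example for intermediate values such as $k=\sqrt n$. Finally, both constructions use directed communication, and the corresponding questions for symmetric matrices are left open.
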